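# Dimension-free certification of intrinsic dimension estimates via three nearest neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbour estimators of the Intrinsic Dimension (ID) assume that the data around each point are uniform on a flat disc. The adaptive binomial estimator of Di Noia et al. checks this by comparing neighbour counts with a binomial law. We ask what a successful check proves. On its own it does not establish the assumption: we exhibit a fractal distribution in $\mathbb R^D$ whose counts are binomial up to an exponentially small error, at the self-consistent value ID $\approx 3.54$. We then show that one more number closes the gap, namely the mean inner product of the rescaled displacements to the first two neighbours. If this number is small and the counts of order three are nearly binomial, then the ID is close to an integer $d$, and typical neighbourhoods of every bounded order are nearly uniform on $d$-dimensional discs. The converse also holds. The error bounds are polynomial and independent of $D$, and the only assumption on the distribution is the absence of ties.

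## 1 Introduction

Many methods for high-dimensional data rely on the observations having few local degrees of freedom. Their number, the Intrinsic Dimension (ID), is commonly estimated from nearest-neighbour (NN) distances (Levina and Bickel, 2004; Facco et al., 2017). These estimators share one local model: near each observation, the sample looks like a homogeneous Poisson process on a plane.

The Adaptive Binomial ID Estimator (ABIDE) of Di Noia et al. (2024) comes with a check of this model. It counts neighbours in two concentric balls, whose ratio of radii is tuned to the current estimate, and compares the counts with a binomial law, following Macocco et al. (2023). The output is a real number, such as 2.35 or 13.47, which later work rounds and uses as the dimension of locally linear patches (Di Noia et al., 2025). This raises a question that we have not found in the literature. *Does a successful validation imply that the ID is an integer and that the neighbourhoods are flat and uniform? If not, what else must be checked?*

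The statistical theory of NN estimators runs in the opposite direction, assuming a manifold and deriving the limit of the statistic (Penrose and Yukich, 2013; Ong et al., 2026). The manifold test of Fefferman et al. (2016) has a sample complexity free of the ambient dimension $D$. It concerns the mean squared distance to manifolds of prescribed dimension, volume and reach, and it requires a search over such manifolds. Angles between neighbours have been used to estimate the ID (Ceruti et al., 2014), and local centres of mass to detect boundaries (Aaron and Cholaquidis, 2020), in both cases assuming a manifold.

The closest results belong to geometric measure theory. Marstrand (1964) proved that exact power growth of the mass of balls forces an integer exponent, and Preiss (1987) proved that a positive and finite density forces rectifiability. Versions for two balls with a fixed ratio of radii are due to Chousionis et al. (2016a) for integer exponents and to Chousionis et al. (2016b) for non-integer ones. Vanishing centres of mass are related to flatness by Mattila and Preiss (1995) and Villa (2022). These works fix $D$ and rely on compactness. To our knowledge, they give neither constants uniform in $D$ nor a polynomial bound from information at a single sample size.

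We obtain three results. First, the binomial validation can be passed, with exponential accuracy in $D$, by a distribution of non-integer dimension. Second, and this is the main result, adding one inner product makes the validation complete in every ambient dimension: a single average over three nearest neighbours is small if and only if the whole local model is approximately correct. Third, this equivalence yields a distribution-free confidence bound on the error of the model.

Section 2 introduces the statistic and states the main inequality. Section 3 treats three examples, and Section 4 discusses limitations. All proofs of the propositions are in the Appendix.

## 2 Methodology

### 2.1 Binomial model validation

Let $X_1,\dots,X_n$ be independent draws from a distribution $\mu$ on $\mathbb R^D$, with no ties among distances. Write $X_{i,k}$ for the $k$-th NN of $X_i$ and $r_{i,k}$ for its distance from $X_i$. For an open ball $B(x,r)$, let $\mu_{x,r}$ be the law of $(X-x)/r$ when $X\sim\mu$ is conditioned to lie in that ball. Given $X_i=x$ and $r_{i,k}=r$, the first $k-1$ neighbours, rescaled in this way and put in random order, are independent with law $\mu_{x,r}$.

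Fix a ratio $\tau\in(0,1)$, and let $k_{A,i}$ count the neighbours closer than $\tau r_{i,k}$. Conditionally,
$$k_{A,i}\sim\mathrm{Binomial}\big(k-1,\pi(x,r)\big),\qquad \pi(x,r)=\frac{\mu(B(x,\tau r))}{\mu(B(x,r))}.$$
A candidate ID $s>0$ predicts that $\pi$ equals $p=\tau^s$. ABIDE takes $\tau=c_*^{1/s}$ with $c_*=0.2032$. We measure the misfit at order $k$ by the total variation distance $\Delta_{n,k}(s,\tau)$ between the law of $k_{A,1}$ and $\mathrm{Binomial}(k-1,p)$.

### 2.2 Distance from the locally uniform model

For a linear subspace $H$, let $U_H$ be the uniform law on its unit ball. The Wasserstein distance from $\mu_{x,r}$ to the nearest uniform $d$-dimensional disc is
$$\omega_d(x,r)=\inf_{\dim H=d}\ \sup_{\mathrm{Lip}(\psi)\le1}\Big|\int\psi\,d\mu_{x,r}-\int\psi\,dU_H\Big|\le 2 .$$
When it is small, the rescaled neighbours can be coupled, with small mean displacement, to those of a homogeneous Poisson process on a $d$-plane.

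Fix an integer $K\ge3$, and let $d$ be an element of $\{1,\dots,D\}$ nearest to $s$. We define the *model error*
$$\mathcal E_n(s)=|s-d|+\operatorname E\max_{1\le k\le K}\omega_d(X_1,r_{1,k}).$$
Because of the maximum, $\mathcal E_n$ also controls neighbourhoods of data-dependent order at most $K$, such as those selected by ABIDE with cap $k_{max}\le K$.

### 2.3 Centred Binomial Discrepancy (CBD)

Put $Z_{i,j}=(X_{i,j}-X_i)/r_{i,3}$ for $j=1,2$, and
$$\Phi_i=\big(\mathbf 1\{|Z_{i,1}|<\tau\}-p\big)\big(\mathbf 1\{|Z_{i,2}|<\tau\}-p\big)+\langle Z_{i,1},Z_{i,2}\rangle .$$
The inner product requires only one new distance, that between the first two neighbours. We call $T_n(s,\tau)=\operatorname E\Phi_1$ the *Centred Binomial Discrepancy* (CBD). If $m(x,r)$ denotes the mean of $\mu_{x,r}$, conditional independence gives
$$T_n(s,\tau)=\operatorname E\big(\pi(X_1,r_{1,3})-p\big)^2+\operatorname E|m(X_1,r_{1,3})|^2=:\Omega_n+\Gamma_n. \tag{1}$$

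The first term is equivalent to the existing validation at order three:
$$\Omega_n\le\Delta_{n,3}\le2\sqrt{\Omega_n}.$$
Indeed, the first part of $\Phi_1$ is a function of $k_{A,1}$ with oscillation at most one and mean zero under the binomial law. The upper bound follows by coupling two Bernoulli trials. The second term, $\Gamma_n$, measures how far a point is from the centre of mass of its neighbourhood.

Our main result, Proposition 1, states that for $n>K$, $s\in[1/K,K]$ and $\tau\in[1/K,1-1/K]$,
$$\boxed{\;c\,T_n(s,\tau)\ \le\ \mathcal E_n(s)\ \le\ C\big(T_n(s,\tau)+1/n\big)^{c}\;} \tag{2}$$
where $c,C>0$ depend only on $K$, and not on $\mu$, $n$ or $D$.

The proof has the following outline. Since $r_{1,3}$ is random, a small CBD constrains a long range of radii. Vanishing centres of mass then force the local second-moment matrix at each radius to act as the identity on the directions present at much smaller radii. Its effective rank can therefore only decrease as the radius shrinks. The counts bound this rank independently of $D$, so it repeats within a bounded number of steps. At that point the matrix is nearly a projection, and its trace identifies $s$ with an integer. An integration by parts then gives uniformity.

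To estimate $T_n$ uniformly in $D$, we use independent batches.

**Algorithm 1** (CBD workflow)

1. Split the data into $b$ batches of size $n$, and find three neighbours of each point within its batch.
2. Choose $(s,\tau)$ in the range above by any method, for example ABIDE.
3. Let $\widehat T$ be the average of $\Phi_i$ over all $bn$ points.
4. Return $\widehat T\pm e_b$, where $e_b=3\big(1+\sqrt{\log(1/\beta)/2}\big)/\sqrt b$.

By Proposition 2, inserting this interval in (2) bounds the model error from both sides with confidence $1-\beta$.

## 3 Analytical examples

The following examples can be computed without simulation. The last two show that neither term in (1) can be dropped.

### 3.1 Uniform distribution on a sphere

Let $\mu$ be uniform on a sphere of diameter one in $\mathbb R^3$. By Archimedes' theorem, the squared distance from a fixed point of the sphere is uniform on $[0,1]$. Thus $\pi(x,r)=\tau^2$ and $r_{1,3}^2\sim\mathrm{Beta}(3,n-3)$. The inward normal component of $y-x$ equals $|y-x|^2$, so $|m(x,r)|=r/2$. Hence
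$$T_n(2,\tau)=\frac3{4n},\qquad \mathcal E_n(2)\ge\tfrac12\operatorname E r_{1,3}\ge c\,n^{-1/2}.$$
In particular, the exponent in (2) cannot exceed $1/2$.

### 3.2 A fractal that passes the binomial validation

Let $Y$ be uniform on the same sphere, let $\zeta_0,\zeta_1,\dots$ be independent fair bits, and let $e_0,\dots,e_{L-1}$ be the standard basis of $\mathbb R^L$, where $L=D-3$. Consider
$$X=\Big(Y,\ \sum_{j\ge0}\tau^j\zeta_j\,e_{j\bmod L}\Big)\in\mathbb R^D. \tag{3}$$
The support is a Cantor family of spheres. The construction is in the spirit of the high-dimensional unrectifiable sets of nearly constant density in Preiss (1987). The cyclic reuse of coordinates goes back to Assouad (1983).

Proposition 3 shows that, for $s=2+\log2/\log(1/\tau)$ and every fixed $k$,
$$\Delta_{n,k}(s,\tau)=O(\tau^D+e^{-cn}).$$
If $\tau^2=2c_*$, then $\tau=c_*^{1/s}$ is exactly the ratio that ABIDE prescribes, and
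$$s=\frac{2\log c_*}{\log(2c_*)}\approx3.54 .$$
Already for $D=32$, the smallest ambient dimension among the real datasets of Di Noia et al. (2024), we have $|\pi(x,r)-c_*|<10^{-5}$ throughout the support, for all $r\le1/2$. The CBD detects this example: since $s$ is far from the integers, (2) keeps $\Gamma_n$ bounded away from zero for large $n$ and $D$.

### 3.3 Parallel segments

Let $n=l^2$, and let $\mu$ be uniform on $[0,1]\times\{1/l,2/l,\dots,1\}$. As $l\to\infty$, the variable $l\,r_{1,3}$ converges to a law with support $[0,\infty)$. Away from the edges of the square, $\mu_{x,r}$ is centrally symmetric, so $\Gamma_n\to0$. However, with probability bounded below, $l\,r_{1,3}\in[3/2,2]$ and the neighbourhood consists of three separated segments. The model error therefore stays bounded away from zero, and it is the binomial term that detects it.

## 4 Discussion

Binomial counts do not establish the local Poisson model in high ambient dimension, but binomial counts with centred neighbourhoods do. Once the CBD is small, every bounded continuous function of the rescaled distances among the first $K$ neighbours has approximately its Poisson mean. In this sense no further local diagnostic is needed.

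The result has limits. Our constants deteriorate quickly with $K$, and the exponent we obtain is far below $1/2$, so (2) is not yet a calibrated numerical bound. It concerns neighbourhoods at the scale of one batch, and it does not assert that they glue into a global manifold. The example of Section 3.2 is analysed at fixed orders $k$, and we have not studied its counts at orders selected from the same sample. Finding the best exponent, and allowing the ID to vary across the data, are natural next problems.

# Appendix

## A Theoretical guarantees

**Notations and conventions.** The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $K$ and may change from line to line. For matrices, $\|\cdot\|_1$ is the trace norm, $\|\cdot\|_2$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. Projections are orthogonal, and $\Pi^\perp=I-\Pi$. We write $\|f\|_{C^2}$ for the largest of the suprema of $|f|$, $|\nabla f|$ and the operator norm of $\nabla^2f$.

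**Assumption 1.** The observations are iid with law $\mu$ on $\mathbb R^D$, and $r\mapsto\mu(B(x,r))$ is continuous on $[0,\infty)$ for $\mu$-almost every $x$.

**Assumption 2.** $K\ge3$ is an integer, $n>K$, $s\in[1/K,K]$ and $\tau\in[1/K,1-1/K]$.

**Proposition 1.** *Under Assumptions 1–2, $c\,T_n(s,\tau)\le\mathcal E_n(s)\le C(T_n(s,\tau)+1/n)^c$.*

*Proof.* For the first inequality, linear test functions give $|m|\le\omega_d$. Approximating the indicator of $B(0,\tau)$ from above and below by $1/\delta$-Lipschitz functions gives $|\pi-\tau^d|\le\omega_d/\delta+C\delta$ for every $\delta>0$. Thus $(\pi-\tau^d)^2\le C\omega_d$. Since $|\tau^d-p|\le C|s-d|$, the claim follows from (1).

For the second inequality, put $\epsilon=T_n+1/n$. As $\mathcal E_n\le K+2$, we may assume that $\epsilon$ is smaller than any given constant. Define $h,t,\theta,\sigma,\xi$ by
$$t=h^{4K(K+1)+2},\quad \theta=t^{2K+6},\quad \sigma=\theta^{2J+1},\quad \xi=\sigma^{K+2},\quad \epsilon=\xi^6,$$
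where the integer $J=J(K)$ is fixed in Step 2. It suffices to prove $\mathcal E_n\le Ch^c$.

Set $\Lambda=\log(1/h)$. Since $h\ge1/n$ and $n$ is large, $1\le\Lambda\le n/2-1$. Write
$$\nu=n\mu,\qquad V(x,r)=\nu(B(x,r)),\qquad S(x,r)=\int_{B(x,r)}(y-x)\,d\nu(y),$$
$$q_x(v)=\inf\{r:V(x,r)\ge v\},\qquad \rho(x)=q_x(\Lambda).$$
The function $\rho$ is 1-Lipschitz. Also $V(x,\rho(x))\le\Lambda$, with equality when $V(x,\cdot)$ is continuous.

**Step 1: most points satisfy both constraints at all small radii.** Let $G_0$ be the set of $x$ for which $V(x,\cdot)$ is continuous and
$$|V(x,\tau r)-pV(x,r)|\le\xi,\qquad |S(x,r)|\le\xi r\qquad\text{for all }r\le\rho(x). \tag{4}$$
Put $a(x,r)=(V(x,\tau r)-pV(x,r))^2+|S(x,r)|^2/r^2$. Given $X_1=x$, we have $r_{1,3}=q_x(v)$ with $v/n\sim\mathrm{Beta}(3,n-3)$. The density of $v$ is at least $cv^2e^{-2v}$ on $(0,n/2]$. Hence (1) yields
$$\int\!\!\int_0^{\Lambda+1}a(x,q_x(v))\,dv\,d\mu(x)\le Ch^{-2}\epsilon .$$

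Suppose that $V(x,\cdot)$ is continuous and that (4) fails at $r$. Let $v_0=V(x,r)$. There are three cases.

- If $V(x,\tau r)-pv_0>\xi$, monotonicity gives $V(x,\tau q_x(v))-pv\ge\xi/2$ for $v\in(v_0,v_0+\xi/2)$.
- If $pv_0-V(x,\tau r)>\xi$, then $v_0>\xi$, and $pv-V(x,\tau q_x(v))\ge\xi/2$ for $v\in(v_0-\xi/2,v_0)$.
- If $|S(x,r)|>\xi r$, then $v_0>\xi$, and $|S(x,q_x(v))|\ge\xi r-(v_0-v)r\ge\xi q_x(v)/2$ for $v\in(v_0-\xi/2,v_0)$.

In each case the inner integral is at least $\xi^3/8$. Thus $\mu(G_0^c)\le Ch^{-2}\xi^3$.

For $j=0,1$, let
$$G_{j+1}=\{x\in G_j:\ \nu(B(x,\rho(x)/2)\setminus G_j)\le\xi\}.$$
If $|x-y|<\rho(x)/2$, then $x\in B(y,\rho(y))$. Fubini's theorem therefore gives
$$\int\nu(B(x,\rho(x)/2)\setminus G_j)\,d\mu(x)\le\Lambda\,\mu(G_j^c).$$
Applying Markov's inequality twice,
$$\mu(G_2^c)\le(1+\Lambda/\xi)^2\mu(G_0^c)\le h. \tag{5}$$

**Step 2: smoothed moments.** Let $\phi(z)=(1-|z|^2)_+$. With $z=(y-x)/r$, define
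$$F_r(x)=\tfrac18\int\phi(z)^4d\nu(y),\qquad N_r(x)=\int\phi(z)^3d\nu(y),\qquad M_r(x)=6\int\phi(z)^2zz^\top d\nu(y),$$
and $Q_r=M_r/N_r$. Differentiation gives
$$r\nabla F_r=\int\phi^3z\,d\nu,\quad r\nabla N_r=6\int\phi^2z\,d\nu,\quad r^2\nabla^2F_r=N_r(Q_r-I),\quad r\partial_rN_r=\operatorname{tr}M_r. \tag{6}$$
The derivatives of $\phi^4$ up to order three, and of $\phi^3$ up to order two, are bounded as multilinear forms by absolute constants.

Each power of $\phi$ is a probability mixture of indicators of concentric balls. So (4) implies that, for $x\in G_0$, $r\le\rho(x)$ and integers $j\ge0$,
$$r|\nabla F_r(x)|+r|\nabla N_r(x)|\le C\xi,\qquad |N_{\tau^jr}(x)-p^jN_r(x)|\le C\xi . \tag{7}$$
The last bound comes from summing a geometric series, and it holds for $V$ as well. Using $V(x,\rho(x))=\Lambda$, monotonicity, and $(3/4)^3V(x,r/2)\le N_r(x)\le V(x,r)$, we obtain
$$V(x,r)\asymp N_r(x)\asymp\Lambda\,(r/\rho(x))^s\qquad\text{for }\sigma\le r/\rho(x)\le1. \tag{8}$$
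In this range $\operatorname{tr}Q_r(x)\le C_0$, where $C_0$ does not depend on $J$. We fix an integer $J>2C_0$.

Finally, (6)–(8) show that, for $x\in G_0$ and $\sigma\le r/\rho(x)\le\tau$,
$$\frac1{\log(1/\tau)}\int_r^{r/\tau}\operatorname{tr}Q_u(x)\,\frac{du}u=\frac{\log(N_{r/\tau}(x)/N_r(x))}{\log(1/\tau)}=s+O(\sigma). \tag{9}$$

**Step 3: integer dimension and tangent planes.** We claim that $|s-d|\le C\theta$, and that every $x\in G_1$ has a projection $\Pi_x$ of rank $d$ with
$$\|Q_r(x)-\Pi_x\|_1\le C\theta\rho(x)/r\qquad\text{for }\theta\le r/\rho(x)\le\tau/2. \tag{10}$$
The set $G_1$ is non-empty by (5). Fix $x\in G_1$, and choose coordinates and units so that $x=0$ and $\rho(x)=1$. Write $Q_r=Q_r(0)$.

Let $\sigma\le r'\le r\le1/2$ and $y\in G_0\cap B(0,r')$. Then $\rho(y)\ge r$, so (7) applies at both $0$ and $y$. Taylor's formula for $\nabla F_r$ gives
$$N_r(0)\,|(Q_r-I)y|\le C\xi r+CV(0,2r)|y|^2/r .$$
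By (8) and the choice of $\xi$, it follows that $|(Q_r-I)y|/r'\le Cr'/r$. On $B(0,r')\setminus G_0$ the same quantity is at most $C$, and this set has mass at most $\xi\le C\sigma^2N_{r'}(0)$. Integrating the square against $6\phi(y/r')^2d\nu(y)/N_{r'}(0)$ yields
$$\kappa(r,r')^2:=\operatorname{tr}\big[(Q_r-I)^2Q_{r'}\big]\le C(r'/r)^2. \tag{11}$$

Call an eigenvalue *large* if it is at least $1/2$, and let $\ell(r)$ be the number of large eigenvalues of $Q_r$. Whenever $\kappa^2=\kappa(r,r')^2<1/8$, the following hold.

(a) $\ell(r')\le\ell(r)$.

(b) If $\ell(r')=\ell(r)$, the eigenvalues of $Q_{r'}$ that are not large sum to at most $4\kappa^2$. Moreover, the large eigenvalues $\lambda$ of $Q_r$ satisfy $\sum(\lambda-1)^2\le2\kappa^2$.

To see this, list the eigenvalues of $(Q_r-I)^2$ as $\alpha_1\le\alpha_2\le\dots$ and those of $Q_{r'}$ as $\gamma_1\ge\gamma_2\ge\dots$. The trace inequality for positive semidefinite matrices (Ruhe, 1970) gives $\kappa^2\ge\sum_i\alpha_i\gamma_i$. We have $\alpha_i>1/4$ for $i>\ell(r)$, so
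$$\sum_{i>\ell(r)}\gamma_i\le4\kappa^2<1/2 .$$
This proves (a) and the first part of (b). If $\ell(r')=\ell(r)$, then also $\sum_{i\le\ell(r)}\alpha_i\le2\kappa^2<1/4$. These $\alpha_i$ must come from the large eigenvalues of $Q_r$, which completes (b).

Now take $r_j=\theta^{2j}/2$ for $0\le j\le J$. By (11) and (a), the integers $\ell(r_j)$ are non-increasing, and $\ell(r_0)\le2C_0<J$. Hence $\ell(r_j)=\ell(r_{j+1})=:\ell$ for some $j<J$.

Put $r_*=\theta r_j$. For $u\in[\tau r_*,r_*]$, apply (a) and (b) to the pairs $(r_j,u)$ and $(u,r_{j+1})$. They give $\ell(u)=\ell$ and $|\operatorname{tr}Q_u-\ell|\le C\theta$. By (9), $|s-\ell|\le C\theta$. Since $s\ge1/K$ and $\ell\le D$, we conclude that $\ell=d$.

Let $\Pi$ project onto the eigenvectors of $Q_{r_*}$ with large eigenvalues, so that $\Pi\preceq2Q_{r_*}$. For $\theta\le u\le1/2$, (11) gives
$$\|(Q_u-I)\Pi\|_2\le C\theta/u,\qquad\text{and hence}\qquad\operatorname{tr}(\Pi Q_u)=d+O(\theta/u).$$
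Let $\theta\le r\le\tau/2$. By (9), the logarithmic average of $\operatorname{tr}(\Pi^\perp Q_u)$ over $[r,r/\tau]$ is $O(\theta/r)$. On this interval $M_r\preceq\tau^{-2}M_u$, so $Q_r\preceq CQ_u$. Therefore $\operatorname{tr}(\Pi^\perp Q_r)\le C\theta/r$. In the decomposition
$$Q_r-\Pi=(Q_r-I)\Pi+\Pi(Q_r-I)\Pi^\perp+\Pi^\perp Q_r\Pi^\perp,$$
the first two terms have rank at most $d\le K$ and Frobenius norm $O(\theta/r)$. The third is positive semidefinite with trace $O(\theta/r)$. This proves (10).

**Step 4: integration by parts.** Fix $x\in G_2$, and again normalise to $x=0$ and $\rho(x)=1$. Put $\Pi=\Pi_x$ and $R=\tau/8$. From (10) at radius $4R$,
$$\int_{B(0,2R)}|\Pi^\perp y|^2\,d\nu(y)\le C\theta\Lambda. \tag{12}$$
For $y\in G_1\cap B(0,R)$ we have $\rho(y)\in[1/2,2]$. By (10) and (12),
$$\tfrac12\|\Pi_y-\Pi\|_2^2=\operatorname{tr}(\Pi^\perp\Pi_y)\le C\theta+\operatorname{tr}(\Pi^\perp Q_R(y))\le C\theta+C|\Pi^\perp y|^2 .$$
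Choose $j$ such that $r=\tau^jR\in[\sqrt\theta,\sqrt\theta/\tau)$, and note that $p^{-j}\le r^{-K}$. For the same points $y$, (7) and (10) give
$$\Big\|\frac{p^{-j}M_r(y)}{N_R(y)}-\Pi\Big\|_2\le C\big(\sqrt\theta+|\Pi^\perp y|\big). \tag{13}$$

We deduce that, for every $f\in C^2$ supported in $B(0,R/2)$,
$$\Big|\int\Pi\nabla f\,d\nu\Big|\le C\sqrt\theta\,\Lambda\,\|f\|_{C^2}. \tag{14}$$
Assume $\|f\|_{C^2}=1$. On $B(0,R/2)$ we have $N_R\ge cV(0,R/4)\ge c\Lambda$, and $N_R$ and its first two derivatives are $O(\Lambda)$. Thus $g=f/N_R$, extended by zero, satisfies $\|g\|_{C^2}\le C/\Lambda$. With $z=(y'-y)/r$, exchanging $y$ and $y'$ shows that
$$\iint6\phi(z)^2z\,\big(g(y')-g(y)\big)\,d\nu(y')\,d\nu(y)=-2r\int g\,\nabla N_r\,d\nu .$$
Expanding $g(y')$ about $y$, we get
$$\int M_r\nabla g\,d\nu=-2\int g\,\nabla N_r\,d\nu+O\Big(\frac r\Lambda\int_{B(0,R)}V(y,r)\,d\nu(y)\Big).$$
Multiply by $p^{-j}$ and substitute $\nabla g=\nabla f/N_R-f\nabla N_R/N_R^2$. The error terms are bounded as follows.

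- The set $B(0,R)\setminus G_1$ has mass at most $\xi$. On it $V(y,r)$, $M_r$ and $r\nabla N_r$ are $O(\Lambda)$. It contributes $O(\xi r^{-K-1})=O(\sigma)$.
- On $G_1$, the terms containing $\nabla N_r$ or $\nabla N_R$ contribute $O(\xi r^{-K-1})=O(\sigma)$, by (7).
- On $G_1$ we have $V(y,r)\le Cp^j\Lambda$, so the Taylor remainder contributes $O(r\Lambda)$.

What remains is
$$\int_{G_1}p^{-j}N_R^{-1}M_r\nabla f\,d\nu=O(\sqrt\theta\Lambda).$$
Now (13), (12) and the Cauchy–Schwarz inequality give (14).

**Step 5: uniformity on the plane.** This step is a quantitative form of the constancy argument for stationary varifolds (Simon, 1983). Let $H$ be the range of $\Pi$. Put $\chi(y)=c_dt^{-d}\phi(y/t)^3$, with $c_d$ chosen so that $\int_H\chi=1$. For $w\in H\cap B(0,R/4)$ define
$$\eta(w)=\Lambda^{-1}\int\chi(y-w)\,d\nu(y).$$
By (14), the gradient of $\eta$ along $H$ is at most $C\sqrt\theta\,t^{-d-2}\le Ct$. Hence $\eta(w)=\eta(0)+O(t)$. Also,
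$$\int_H\chi(y-w)\,dw=\phi(\Pi^\perp y/t)^{3+d/2}=1+O(|\Pi^\perp y|^2/t^2).$$
Let $\psi$ be 1-Lipschitz and vanish outside $B(0,R/8)$. We have $|\psi(y)-\psi(w)|\le t$ wherever $\chi(y-w)\neq0$. Applying Fubini's theorem to $\int_H\psi\eta$ and using (12), we find
$$\Lambda^{-1}\int\psi\,d\nu=\eta(0)\int_H\psi\,dw+O(t). \tag{15}$$
The choice $\psi=(R/8-|y|)_+$ shows that $\eta(0)\le C$.

Now let $h^{2K}\le r\le R/16$, and let $\psi_0$ be 1-Lipschitz with $\psi_0(0)=2$. Then $0\le\psi_0\le4$ on $B(0,2)$. Bound the indicator of $B(0,r)$ from above and below by radial cut-offs that are linear across a shell of width $r\sqrt t$. Their products with $\psi_0(\cdot/r)$ have Lipschitz constant at most $C/(r\sqrt t)$. By (15),
$$\frac{V(0,r)}\Lambda\int\psi_0\,d\mu_{0,r}=\eta(0)\operatorname{Vol}_d(H\cap B(0,r))\int\psi_0\,dU_H+O(\sqrt t/r).$$
Taking $\psi_0\equiv2$ shows that the two prefactors differ by $O(\sqrt t/r)$. By (8), the left one is at least $cr^K$. In the original units, every $x\in G_2$ therefore satisfies
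$$\omega_d(x,r)\le C\sqrt t\,h^{-2K(K+1)}=Ch\qquad\text{for }h^{2K}\le r/\rho(x)\le R/16. \tag{16}$$

**Step 6: the random radii.** Condition on $X_1=x\in G_2$. By a union bound and (8),
$$P\big(r_{1,1}<h^{2K}\rho(x)\big)\le V(x,h^{2K}\rho(x))\le C\Lambda h^2 .$$
The number $N$ of other observations in $B(x,R\rho(x)/16)$ is binomial with mean at least $c\Lambda$. Hence
$$P\big(r_{1,K}>R\rho(x)/16\big)\le2^K\operatorname E2^{-N}\le2^Ke^{-c\Lambda/2}=2^Kh^{c/2}.$$
Outside these two events, (16) applies to all of $r_{1,1},\dots,r_{1,K}$. Together with (5), $\omega_d\le2$ and $|s-d|\le C\theta$, this gives $\mathcal E_n\le Ch^c$. ∎

The next proposition allows $(s,\tau)$ to be chosen from the data.

**Proposition 2.** *Under Assumption 1, consider $b$ independent batches of size $n>K$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, simultaneously for all $(s,\tau)$ allowed by Assumption 2,*
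$$c\,(\widehat T-e_b)\le\mathcal E_n(s)\le C\big(\widehat T+e_b+1/n\big)^c .$$

*Proof.* Since $|Z_{i,1}|\le|Z_{i,2}|$,
$$\Phi_i=\langle Z_{i,1},Z_{i,2}\rangle+(1-p)\mathbf 1\{|Z_{i,2}|<\tau\}-p\,\mathbf 1\{|Z_{i,1}|<\tau\}+p^2 .$$
For fixed $i$, the $i$-th points of the batches give $b$ independent copies of this expression. The average of the inner products has standard deviation at most $b^{-1/2}$. The uniform error of an empirical distribution function exceeds $u$ with probability at most $2e^{-2bu^2}$ (Massart, 1990), so its second moment is at most $1/b$. Averaging over $i$, we obtain
$$\operatorname E\sup_{s,\tau}|\widehat T-T_n|\le3/\sqrt b .$$
Changing one batch changes the supremum by at most $3/b$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $u$ with probability at most $e^{-2bu^2/9}$. It is thus at most $e_b$ with probability at least $1-\beta$, and Proposition 1 applies. ∎

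## B Binomial counts on a fractal

**Proposition 3.** *Let $\tau\in(0,1)$ and $L=D-3$ satisfy $\tau^L\le1/4$, and let $\mu$ be the law of (3). Put*
$$s=2+\frac{\log2}{\log(1/\tau)},\qquad \lambda=\frac1{1-2\tau^L},\qquad \gamma=\frac{2-\tau^2}{1-\tau^2}.$$
*Then Assumption 1 holds. For all $x$ in the support and $0<r\le1/2$, we have $\mu(B(x,r))\asymp r^s$ and*
$$\lambda^{-4\gamma}\le\pi(x,r)/\tau^s\le\lambda^{4\gamma}.$$
*Moreover, $\Delta_{n,k}(s,\tau)\le C(k\tau^D+2^ke^{-cn})$ for $2\le k<n$. Here all constants depend only on $\tau$.*

*Proof.* Fix a point of the support, with spherical component $y$ and digits $\zeta'_j$, and let $X$ be random. The variable $|Y-y|^2$ is uniform on $[0,1]$ and independent of the digits of $X$, which gives Assumption 1.

We compare the squared distance between the two points with
$$|Y-y|^2+\Sigma,\qquad \Sigma=\sum_{j\ge0}\tau^{2j}(\zeta_j-\zeta_j')^2 .$$
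Consider one of the last $L$ coordinates. If some of its digits differ, let $j$ be the first such index, and put $\delta=\tau^L/(1-\tau^L)$. The absolute difference in that coordinate lies in $\tau^j[1-\delta,1+\delta]$. The square root of the corresponding part of $\Sigma$ lies in $\tau^j[1,1+\delta]$. Thus the true distance is within a factor $\lambda\le2$ of $(|Y-y|^2+\Sigma)^{1/2}$.

The variables $(\zeta_j-\zeta'_j)^2$ are independent fair bits. Hence $\Psi(u)=\operatorname E(u-\Sigma)_+$ does not depend on the fixed point, and
$$P(|Y-y|^2+\Sigma<u)=\Psi(u)\qquad\text{for }u\le1 .$$
Conditioning on the first bit gives
$$\Psi(u)=\tfrac12\tau^2\,\Psi(u/\tau^2)=\tau^s\,\Psi(u/\tau^2)\qquad\text{for }u\le1 .$$
In particular, $\Psi(r^2)\asymp r^s$ for $r\le1$. Since $\Psi$ is convex, its right derivative satisfies
$$u\Psi'(u)\le\frac{\Psi(u/\tau^2)-\Psi(u)}{\tau^{-2}-1}=\gamma\,\Psi(u)\qquad\text{for }u\le1 .$$
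For $r\le1/2$, the mass $\mu(B(x,r))$ lies between $\Psi(r^2/\lambda^2)$ and $\Psi(\lambda^2r^2)$. It is therefore within a factor $\lambda^{2\gamma}$ of $\Psi(r^2)$. This gives the mass estimate and, since $\Psi(\tau^2r^2)=\tau^s\Psi(r^2)$, the bound on $\pi$.

Finally, coupling $k-1$ Bernoulli trials gives $\Delta_{n,k}\le Ck\tau^D+P(r_{1,k}>1/2)$. Each ball of radius $1/2$ centred on the support has mass at least $\Psi(1/16)>0$. As in Step 6, the last probability is at most $2^ke^{-cn}$. ∎
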